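# The Number of Instances Needed to Solve a Parametric Problem on a Lattice

Claude

*Autonomous unpublished manuscript*

*Consider minimization problems on a fixed lattice, with attained minima and an objective that is Lipschitz in a parameter from the unit cube of fixed dimension $n\ge3$. We determine, up to constant factors, how many of these problems must be solved to obtain an $\varepsilon$-optimal solution for all of them. Under the hypotheses of Topkis's isotonicity theorem the number is $\varepsilon^{-n}$, the size of a full grid. If the objective is submodular in the decision and the parameter jointly, it is $\varepsilon^{-(n-1)}$, and it is $\varepsilon^{-n/2}$ when the loss is averaged over the parameter. We also show that every submodular function on a cube has, up to a valuation, a second-order expansion at almost every point.*

---

TOPKIS [18] gave conditions under which optimal solutions increase with a parameter. Under those conditions each problem that has been solved carries information about the others. We measure how much, by matching upper and lower bounds on the number of problems that have to be solved.

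The problems have the form

$$\min f(x,t),\qquad x\in X, \tag{1}$$

where $X$ is a lattice and $t$ lies in $T=[0,1]^n$. We assume that the minimum $g(t)$ is attained and that $f$ is Lipschitz in $t$. An algorithm solves (1) for finitely many values of $t$ and must then name a decision $s_t$ for every $t$. Its loss $f(s_t,t)-g(t)$ is to have $L^p$ norm at most $\varepsilon$. The task arises at each stage of a dynamic program, where $t$ may list the stocks of $n$ products and $x$ is the ordering decision.

The isotonicity theorem [18, Theorem 6.1] assumes that $f$ is submodular in $x$ and has antitone differences in $(x,t)$. Topkis points out, just before that theorem, that submodularity in $t$ is not needed. Table I shows that this discarded condition decides whether anything can be saved in the order of the number of instances.

**TABLE I.** The exponent $\alpha$ for which order $\varepsilon^{-\alpha}$ instances are necessary and sufficient, in the worst case over $X$ and $f$, for fixed $n\ge3$

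| Hypothesis on $f$ | Instances chosen | $1\le p\le\infty$ | $p=1$ | $p=\infty$ |
|---|---|---|---|---|
| Submodular in $x$, antitone differences | in advance or adaptively | $n$ | $n$ | $n$ |
| Submodular in $(x,t)$ | in advance | $np/(p+1)$ | $n/2$ | $n$ |
| Submodular in $(x,t)$ | adaptively | $\max\{n/2,\ (n-1)p/(p+1)\}$ | $n/2$ | $n-1$ |

Section 1 fixes the model. Section 2 introduces the rule behind all the upper bounds, which is to take the join of the optimal solutions already found at lower parameters. It gives isotone decisions on any lattice.

Section 3 counts the cubes on which a submodular function is far from a valuation. Section 4 uses the count to choose the instances. For $n=2$ it determines the adaptive bound only up to logarithmic factors.

Section 5 proves the lower bounds. They hold for randomized algorithms and with $X$ a chain. Those in the last column, for submodular $f$, hold for a yes-or-no decision.

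Section 6 takes up the comparison with convexity that ends [18]. Submodular functions satisfy an analogue of Alexandrov's theorem, but the uniform approximation bound for convex problems fails for submodular ones.

Earlier uses of isotonicity in computation mainly reduce the work per instance. Matrix searching [1, 2] and the method of Gordon and Qiu [13] find an optimal solution at every point of a given grid of parameters. Gallo, Grigoriadis and Tarjan [11] solve a one-parameter family of minimum cut problems at about the cost of one, while Allman, Lo and McCormick [3] show that two parameters can produce exponentially many distinct minimum cuts. Approximate solution of a multiparametric family has been studied under convexity, for example by Bemporad and Filippi [4]. We know of no earlier bounds of the kind in the last two rows of Table I.

## 1. THE MODEL AND SOME KNOWN RESULTS

A function $f$ on a lattice is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. A function on $X\times T$ has *antitone differences* in $(x,t)$ if $f(y,t)-f(x,t)$ is nonincreasing in $t$ whenever $x\le y$. A *valuation* on $T$ is a sum of functions of one coordinate each. The $\ell^1$ norm on $\mathbb R^n$ is $\|\cdot\|$, and $e^i$ is the $i$th unit vector. The point $(v,a_{-i})$ is $a$ with its $i$th coordinate replaced by $v$.

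Let $\mathcal A$ be the class of objectives, on arbitrary lattices $X$, that are submodular in $x$, have antitone differences in $(x,t)$, attain the minimum in (1) for every $t$, and satisfy

$$|f(x,t)-f(x,b)|\le\|t-b\|\qquad(x\in X;\ t,b\in T). \tag{2}$$

Let $\mathcal S$ consist of the members of $\mathcal A$ that are submodular on $X\times T$. In both cases $g$ inherits the bound (2).

To *solve the instance* $a$ is to obtain $g(a)$ and some optimal solution $x_a$. A *policy* is a map $t\mapsto s_t$ from $T$ to $X$, and its *loss* $\rho(t)=f(s_t,t)-g(t)$ is required to be measurable. The norm $\|\rho\|_p$ refers to Lebesgue measure, and $\|\rho\|_\infty$ is the supremum. For $p=\infty$ we read $1/p$ as $0$ and $p/(p+1)$ as $1$. The letters $C$ and $c$ denote positive constants that depend only on $n$ and $p$.

We use three facts from [18].

* On a finite product of chains, submodularity is equivalent to antitone differences in every pair of coordinates (Theorems 3.1 and 3.2).
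* If $f$ is submodular on $X\times T$ and $g$ is finite, then $g$ is submodular (Theorem 4.3).
* If $g$ is submodular on $T$ and $|g(t)-g(b)|\le\|t-b\|$, then $y\mapsto\min_{t\in T}(g(t)+\|y-t\|)$ extends $g$ to $\mathbb R^n$ with both properties (proof of Theorem 5.2).

## 2. THE JOIN OF KNOWN OPTIMAL SOLUTIONS

Suppose the instances in a finite set $A$ have been solved, and $0\in A$. The *join policy* is

$$s_t=\bigvee\{x_a: a\in A,\ a\le t\}.$$

It is isotone in $t$. Until Section 5, $\rho$ denotes its loss.

**LEMMA 2.1.** *If $f\in\mathcal A$, then $\rho$ vanishes on $A$ and*

$$\rho(t)\le\rho(b)+2\|t-b\|\qquad\text{for } b\le t. \tag{3}$$

*If $f\in\mathcal S$, then for all $t$ and $b$,*

$$\rho(t\vee b)\le\rho(t)+\rho(b)+g(t)+g(b)-g(t\wedge b)-g(t\vee b). \tag{4}$$

*Proof.* For $a\in A$ with $a\le t$ and any $y\in X$,

$$f(y\vee x_a,t)-f(y,t)\le f(x_a,t)-f(y\wedge x_a,t)\le f(x_a,a)-f(y\wedge x_a,a)\le0.$$

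Applying this repeatedly gives $f(s_t,t)\le f(y,t)$ for every $y\le s_t$. The choice $t=a$, $y=x_a$ gives $\rho(a)=0$. The choice $y=s_b$, with (2), gives (3). Finally $s_t\vee s_b\le s_{t\vee b}$, so for $f\in\mathcal S$,

$$f(s_{t\vee b},t\vee b)\le f(s_t\vee s_b,t\vee b)\le f(s_t,t)+f(s_b,b)-g(t\wedge b),$$

which is (4).

The first display in the proof is the argument of [18, Theorem 6.1]. Applying (3) to a grid of mesh at most $\varepsilon/(2n)$ gives the upper bound in the first row of Table I.

**THEOREM 2.1.** *For $0<\varepsilon<1$ there is a set $A$ of at most $C\varepsilon^{-n}$ points such that $\|\rho\|_\infty\le\varepsilon$ for every $f\in\mathcal A$.*

## 3. CROSS-DIFFERENCES ON CUBES

Let $g$ be submodular. For a box $B=[a,b]=\{t:a\le t\le b\}$ define

$$D_i(B)=\big(g(b_i,a_{-i})-g(a)\big)-\big(g(b)-g(a_i,b_{-i})\big),\qquad D(B)=\sum_iD_i(B). \tag{5}$$

Thus $D_i$ compares the increments of $g$ along the lowest and the highest edge of $B$ in direction $i$. It vanishes when $g$ is a valuation.

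**LEMMA 3.1.** *If $B\subseteq B'$, then $0\le D_i(B)\le D_i(B')$.*

*Proof.* By antitone differences, $D_i$ is nonnegative and does not decrease when $a_{-i}$ is lowered or $b_{-i}$ is raised. It is additive when the $i$th side is cut into intervals, so it does not decrease when that side is lengthened.

If $g$ is smooth, then

$$D_i(B)=-\sum_{j\ne i}(b_j-a_j)\int_{a_i}^{b_i}\!\!\int_0^1\partial_i\partial_jg\big(v,\ a_{-i}+\lambda(b-a)_{-i}\big)\,d\lambda\,dv. \tag{6}$$

For the rest of this section suppose that $n\ge3$ and that $g$ obeys the bound (2). Then $D(Q)\le2nr$ for a cube $Q$ of side $r$. The *dyadic cubes* are $T$ and the cubes obtained from it by repeatedly halving all sides. For $n/(n-2)\le p\le\infty$, put $q=(n-1)/(1+n/p)$, so that $q\ge1$. Give a dyadic cube of side $r$ the *weight*

$$w(Q)=D(Q)\,r^{n/p}\quad(p<\infty),\qquad w(Q)=D(Q)^{2/3}r^{1/3}\quad(p=\infty).$$

By Lemma 3.1, the weight of a cube is at most a fixed fraction, less than one, of the weight of its parent. Also $w(Q)\le Cr^{1+n/p}$.

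**LEMMA 3.2.** *(a) The sum of $D(Q)$ over the dyadic cubes of side $r$ is at most $Cr^{2-n}$.*

*(b) For $n/(n-2)\le p\le\infty$ and $\eta>0$, at most $C\eta^{-q}$ dyadic cubes have $w(Q)>\eta$.*

*Proof.* Each assertion involves finitely many cubes. By extending $g$ to $\mathbb R^n$ and convolving with a nonnegative smooth kernel of small support, we may therefore assume that $g$ is smooth and submodular on $\mathbb R^n$ with $|\partial_ig|\le1$. Let $\mu$ be the measure with density $-\sum_{i\ne j}\partial_i\partial_jg\ge0$. Integrating each term first in $t_j$ shows that $\mu([-2,3]^n)\le C$.

Write $kB$ for the cube concentric with a cube $B$ and $k$ times as wide. Let $B$ have least corner $a$ and side $\ell$. Every cube of side $2\ell$ with least corner in $a-[0,\ell]^n$ contains $B$ and lies in $3B$. Integrate (6) over these cubes and use Lemma 3.1 to get

$$D(B)\,\ell^{n-2}\le4\mu(3B). \tag{7}$$

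The cubes $3Q$ of a given size have bounded overlap, so (a) follows.

In (b), only sides with $r^{1+n/p}\ge c\eta$ occur. By (a), the number of cubes of side $r$ with $w(Q)>\eta$ is at most $Cr^{2-n+n/p}/\eta$ if $p<\infty$, and at most $Cr^{5/2-n}\eta^{-3/2}$ if $p=\infty$. For $p>n/(n-2)$ the exponent of $r$ is negative, and summing the geometric series gives $C\eta^{-q}$.

It remains to treat $p=n/(n-2)$, where $q=1$ and $w(Q)=D(Q)r^{n-2}$. Let $\mathcal Q$ be the family to be counted. Distances in the rest of the proof are in the maximum norm. For $Q\in\mathcal Q$ of side $r$, put

$$\phi_Q(y)=\operatorname{dist}(y,\mathbb R^n\setminus5Q)/r,\qquad m_Q=\int\phi_Q\,d\mu .$$

Since $\phi_Q\ge1$ on $3Q$, (7) gives $m_Q\ge\eta/4$. Moreover

$$|\mathcal Q|=\int_{[-2,3]^n}\sum_{Q\in\mathcal Q}\frac{\phi_Q(y)}{m_Q}\,d\mu(y),$$

so it suffices to bound the integrand by $C/\eta$.

Fix $y$. Let $Q_0$, of side $r_0$, be a smallest member of $\mathcal Q$ with $\phi_{Q_0}(y)>0$. All of $Q_0$ is within $3r_0$ of $y$. Take any $Q\in\mathcal Q$, of side $r$, with $d=r\phi_Q(y)>0$. Then

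$$\phi_Q(y)/m_Q\le4d/(r\eta).$$

If $d\ge18r_0$, the cube $B$ with center $y$ and side $d/3$ contains $Q_0$, and $\phi_Q\ge\phi_Q(y)/2$ on $3B$. By (7) and Lemma 3.1,

$$m_Q\ge\frac{\phi_Q(y)}{8}\,\eta\Big(\frac d{3r_0}\Big)^{n-2}\ge\frac{\phi_Q(y)\,\eta\,d}{24r_0}.$$

The geometric mean of the two bounds gives $\phi_Q(y)/m_Q\le C(r_0/r)^{1/2}/\eta$. If $d<18r_0$, the first bound alone gives this, because $r\ge r_0$. At most $5^n$ cubes of each size have $\phi_Q(y)>0$, and summing over $r\ge r_0$ completes the proof.

Subdividing until a local weight falls below a threshold is the method of Birman and Solomjak [5]. The last case of (b) resembles the weak-type estimate of Cohen, DeVore, Petrushev and Xu [8] for functions of bounded variation. Here it comes from the monotonicity in Lemma 3.1.

## 4. CHOOSING THE INSTANCES

Throughout this section $f\in\mathcal S$, so $g$ is submodular. The loss can be transferred from a line to a parallel line above it, and from the lowest edges of a box to the whole box.

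**LEMMA 4.1.** *If $b_{-i}\le a_{-i}$, $v\le v'$ and $(v,a_{-i})\in A$, then*

$$\rho(v',a_{-i})\le\rho(v',b_{-i})+D_i\big([(v,b_{-i}),(v',a_{-i})]\big). \tag{8}$$

*If $t$ lies in a box $B\subseteq T$ with least corner $a$, then*

$$\rho(t)\le\sum_i\rho(t_i,a_{-i})+D(B). \tag{9}$$

*Proof.* Inequality (8) is (4) for the points $(v,a_{-i})$ and $(v',b_{-i})$. For (9), put $t^k=(t_1,\dots,t_k,a_{k+1},\dots,a_n)$. The points $t^{k-1}$ and $(t_k,a_{-k})$ have join $t^k$ and meet $a$. Hence (4) gives

$$\rho(t^k)\le\rho(t^{k-1})+\rho(t_k,a_{-k})+D_k([a,t^k]).$$

Sum over $k=2,\dots,n$ and apply Lemma 3.1.

Let $\mathcal Q$ be a finite family of dyadic cubes that contains the parent of each member other than $T$. Call $T$ and the children of members of $\mathcal Q$ *visited*. The visited cubes outside $\mathcal Q$ are the *leaves*, and they partition $T$. Boundary points are assigned to cubes and intervals by the usual half-open convention.

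For each visited cube $Q$ and each $i$, let the $i$th side of $Q$ be partitioned into intervals. If $a$ is the least corner of $Q$, include $(v,a_{-i})$ in $A$ for every endpoint $v$ of these intervals. If $Q$ has a parent $P$, with least corner $b$, define for $I=[v,v']$

$$u_i(I)=D_i\big([(v,b_{-i}),(v',a_{-i})]\big).$$

This is a nonnegative additive function of intervals. Its total on the side of $Q$ is at most $D_i(P)$, and $u_i(I)\le2|I|$. For $t\in Q$ let $\omega_Q(t)=\sum_iu_i(I_i)$, where $I_i$ is the interval containing $t_i$. Outside $Q$ let $\omega_Q=0$.

**LEMMA 4.2.** *If the intervals chosen for $T$ have length at most $h$, and $L_t$ is the leaf containing $t$, then*

$$\rho(t)\le2nh+D(L_t)+\sum_{Q\ne T\text{ visited}}\omega_Q(t). \tag{10}$$

*Proof.* Apply (9) to $L_t$. For each $i$, use (8) to pass from the lowest edge of each visited cube containing $t$ to the lowest edge of its parent. On the lowest edges of $T$ the loss is at most $2h$ by (3).

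**THEOREM 4.1.** *Let $n\ge3$, $1\le p\le\infty$ and $0<\varepsilon<1$. There is a set $A$ of at most $C\varepsilon^{-np/(p+1)}$ points such that the join policy has $\|\rho\|_p\le\varepsilon$ for every $f\in\mathcal S$.*

*Proof.* Let $\delta\le1$ be a power of $1/2$, and let $\mathcal Q$ consist of all dyadic cubes of side greater than $\delta$. Cut each side of a visited cube of side $r$ into $\lceil r/h_r\rceil$ equal intervals, where $h_r=\delta(\delta/r)^{3/2}$. Then

$$|A|\le C\sum_{r\ge\delta}r^{-n}(r/\delta)^{5/2}\le C\delta^{-n}.$$

Let $W_r$ be the sum of $\omega_Q$ over the cubes of side $r<1$. Then $\|W_r\|_\infty\le2nh_r$, and Lemma 3.2(a) gives $\|W_r\|_1\le Cr^{n-1}h_r\,r^{2-n}=Ch_rr$. Therefore

$$\|W_r\|_p\le Ch_rr^{1/p}=C\delta^{1+1/p}(\delta/r)^{3/2-1/p}.$$

Likewise $D(L_t)$ has supremum at most $2n\delta$ and integral at most $C\delta^2$, so its $L^p$ norm is at most $C\delta^{1+1/p}$. Since $h_1=\delta^{5/2}$, (10) gives $\|\rho\|_p\le C\delta^{1+1/p}$. Take the largest $\delta$ for which this is at most $\varepsilon$.

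The set in this proof is fine in one direction and coarse in the others, as in the sparse grids of Smolyak [17]. The adaptive algorithm chooses the intervals by bisection.

**LEMMA 4.3.** *Let $n\ge3$ and $n/(n-2)\le p\le\infty$. Let $Q$ be a child of a cube $P$ with $w(P)>0$, and let $\tau>0$. By solving at most $C(1+w(P)/\tau)$ instances one can find partitions of the sides of $Q$ with $\|\omega_Q\|_p\le C\tau$.*

*Proof.* Fix $i$, and let $r$ be the side of $Q$. Each new endpoint costs two instances, one on the edge of $Q$ and one on the edge of $P$. These determine the values of $u_i$.

For $p<\infty$ put $K=\max\{1,w(P)/\tau\}$. Starting from the whole side, bisect an interval $I$ whenever

$$u_i(I)\,(|I|/r)^{1/p}>D(P)K^{-1-1/p}.$$

At most $\min\{1/\lambda,\ K^{1+1/p}\lambda^{1/p}\}$ intervals of length $\lambda r$ are bisected. The sum over dyadic $\lambda$ is at most $CK$. The final intervals then satisfy

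$$r^{n-1}\sum_Iu_i(I)^p|I|\le Cr^nD(P)^pK^{-p}\le C\tau^p.$$

For $p=\infty$, bisect $I$ whenever $u_i(I)>\tau$. No interval of length $\ell\le\tau/2$ is bisected. For larger $\ell$ the number is at most

$$\min\{r/\ell,\ D(P)/\tau\}\le(r/\ell)^{1/3}(D(P)/\tau)^{2/3}.$$

The sum over $\ell$ is at most $Cw(P)/\tau$.

**THEOREM 4.2.** *Let $n\ge3$, $1\le p\le\infty$, $0<\varepsilon<1$, and*

$$\alpha=\max\{n/2,\ (n-1)p/(p+1)\}.$$

*There is a deterministic adaptive algorithm that, for every $f\in\mathcal S$, solves at most $C\varepsilon^{-\alpha}$ instances and returns an isotone policy with $\|\rho\|_p\le\varepsilon$.*

*Proof.* The two terms defining $\alpha$ agree at $p=n/(n-2)$. Since $\|\rho\|_p$ is nondecreasing in $p$, we may assume $p\ge n/(n-2)$.

Fix $\eta\le1$ and let $\mathcal Q=\{Q:w(Q)>\eta\}$. This family is found from the top down by solving the instances at the vertices of the visited cubes. By Lemma 3.2(b) there are at most $C\eta^{-q}$ such cubes. Each leaf $L$ has $w(L)\le\eta$, so $D(L)\operatorname{vol}(L)^{1/p}\le C\eta$. (For $p=\infty$ this uses $D(L)\le2nr$.) Hence $D(L_t)$ has $L^p$ norm at most $C\eta^{1-q/p}$.

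For $k\ge0$, let *layer* $k$ consist of the cubes $P$ with $2^k\eta<w(P)\le2^{k+1}\eta$. It has at most $C(2^k\eta)^{-q}$ members. Weights decrease geometrically along nested cubes, so each point lies in at most $C$ members of a layer.

Put $\gamma=q/(2p)$ if $p<\infty$, and $\gamma=-1/2$ if $p=\infty$. In both cases

$$1-q<\gamma<q/p<1.$$

Apply Lemma 4.3 with $\tau=2^{k\gamma}\eta$ to each child of each cube in layer $k$. The number of instances solved is at most

$$C\sum_{k\ge0}(2^k\eta)^{-q}\,2^{k(1-\gamma)}\le C\eta^{-q}.$$

By the bounded overlap within layers and the triangle inequality between them,

$$\Big\|\sum_Q\omega_Q\Big\|_p\le C\sum_{k\ge0}(2^k\eta)^{-q/p}\,2^{k\gamma}\eta\le C\eta^{1-q/p}.$$

Finally, cut the sides of $T$ into intervals of length at most $h=\eta^{1-q/p}$, at a cost of $C/h$ instances. By (10), the join policy has $\|\rho\|_p\le Ch$. Since $q/(1-q/p)=(n-1)p/(p+1)=\alpha\ge1$, the total number of instances is at most $Ch^{-\alpha}$. Choose $\eta$ so that the bound on the loss equals $\varepsilon$.

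**THEOREM 4.3.** *For $n=2$ and $0<\varepsilon<1$, there is an adaptive algorithm that, for every $f\in\mathcal S$, solves at most $C\varepsilon^{-1}\log^3(2/\varepsilon)$ instances and returns an isotone policy with $\|\rho\|_\infty\le\varepsilon$.*

*Proof.* Put $J=\lceil\log_2(4/\varepsilon)\rceil$ and $\tau=\varepsilon/(2J+4)$. On the line $t_1=0$, solve instances at spacing at most $\tau$.

For $1\le j\le J$ and each odd multiple $a$ of $2^{-j}$ in $(0,1)$, compare the line $t_1=a$ with the line $t_1=a-2^{-j}$. The cross-difference in (8) has total at most $2^{1-j}$ on $[0,1]$, and is at most $2|I|$ on an interval $I$. Bisect while it exceeds $\tau$. At most $2^{1-j}/\tau$ intervals of each length are bisected, and $O(\log(1/\tau))$ lengths occur. The total cost is $O(2^J+J\tau^{-1}\log(1/\tau))$.

By (8) the loss is at most $(J+2)\tau$ on each line. By (3) it is at most $(J+2)\tau+2^{1-J}\le\varepsilon$ everywhere.

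## 5. LOWER BOUNDS

In this section $n\ge2$. The algorithm may randomize and may return any policy. On solving the instance $a$ it may be shown the entire function $f(\cdot,a)$.

Let $N$ be a positive integer and $\delta=1/N$. Divide $T$ into $N^n$ open *cells* of side $\delta$, each named by its center $z$. Write $\sigma(t)=t_1+\dots+t_n$, and call $\sigma(z)$ the *level* of the cell. The levels are spaced $\delta$ apart, and there are at most $nN$ of them.

Fix a smooth function $\psi$, supported in $(-\frac12,\frac12)^n$ and equal to $1$ on $[-\frac14,\frac14]^n$. Fix $\kappa\in(0,\frac12]$ so that the first and second partial derivatives of $\kappa\psi$ are at most $1$ in absolute value. Put

$$\psi_z(t)=\kappa\delta\,\psi((t-z)/\delta),\qquad\text{so that}\quad|\partial_i\psi_z|\le1,\quad|\partial_i\partial_j\psi_z|\le1/\delta.$$

The *core* of the cell is the concentric cube of side $\kappa\delta/n$. On the core, $\psi_z=\kappa\delta$ and $|\sigma(t)-\sigma(z)|\le\kappa\delta/2$.

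**LEMMA 5.1.** *Let $Z$ be a nonempty set of cells, and let objectives $f_\xi$ be indexed by $\xi\in\{-1,1\}^Z$. Suppose that:*

*(i) $f_\xi(\cdot,t)$ depends only on $\xi_z$ when $t$ is in a cell $z\in Z$, and does not depend on $\xi$ for other $t$;*

*(ii) for $t$ in the core of $z\in Z$, the losses of any decision under the two values of $\xi_z$ sum to at least $\Delta$.*

*Let $\xi$ be uniformly distributed. If the expected number of cells of $Z$ in which an algorithm solves an instance is at most $|Z|/2$, then $E\|\rho\|_p\ge c\Delta(|Z|\delta^n)^{1/p}$.*

*Proof.* Condition on the random choices of the algorithm and on all that it has seen. The signs of the cells it has not entered are still uniform. At each point of their cores, the conditional expected loss is therefore at least $\Delta/2$. If $V$ is the union of the cores of $Z$, then $E\int_V\rho\ge\Delta\operatorname{vol}(V)/4$. Hölder's inequality gives $E\|\rho\|_p\ge\Delta\operatorname{vol}(V)^{1/p}/4$.

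**THEOREM 5.1.** *Let $1\le p\le\infty$ and $M\ge1$. Every algorithm that solves at most $M$ instances has $E\|\rho\|_p\ge cM^{-1/n}$ for some $f\in\mathcal A$ with $X=[0,1]$.*

*Proof.* Let $Z$ contain all cells, and put

$$\varphi(t)=\frac1n\Big(\sigma(t)+\sum_z\xi_z\psi_z(t)\Big),\qquad f_\xi(x,t)=|x-\varphi(t)|.$$

The partial derivatives of $\varphi$ lie in $[0,2/n]$, so $\varphi$ is isotone, maps $T$ into $[0,1]$, and obeys (2). For $x<y$, the difference $|y-\varphi|-|x-\varphi|$ is nonincreasing in $\varphi$. Thus $f_\xi\in\mathcal A$. Lemma 5.1 applies with $\Delta=2\kappa\delta/n$ and the least $N$ for which $N^n\ge2M$.

This is the familiar construction for monotone functions of several variables; see Gao and Wellner [12] and Papageorgiou [16]. Its objectives are not submodular in $t$. The next construction restores submodularity by adding a term that does not involve $x$.

**THEOREM 5.2.** *Let $1\le p\le\infty$ and $M\ge1$, and consider any algorithm that solves at most $M$ instances.*

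*(a) For some $f\in\mathcal S$ with $X=\{0,1\}$, $\ E\|\rho\|_p\ge cM^{-(1+1/p)/(n-1)}$.*

*(b) For some $f\in\mathcal S$ with $X$ a finite chain, $\ E\|\rho\|_p\ge cM^{-2/n}$.*

*(c) If the instances are chosen in advance, then for some $f\in\mathcal S$ with $X=\{0,1\}$, $\ E\|\rho\|_p\ge cM^{-(1+1/p)/n}$.*

*Proof.* Take $K$ numbers $\ell_1<\dots<\ell_K$ spaced $\delta$ apart, and let $Z$ consist of the cells with these levels. On those cells, $\sigma$ lies in the interior of

$$\Lambda=[\ell_1-n\delta/2,\ \ell_K+n\delta/2].$$

Let $H$ be a continuously differentiable concave function whose derivative equals $K+n-1$ to the left of $\Lambda$, decreases at rate $1/\delta$ on $\Lambda$, and is $0$ to the right. With $X=\{0,\dots,K\}$ and $\theta=1/(K+n)$, define

$$d_k(t)=\ell_k-\sigma(t)+\sum_{z:\,\sigma(z)=\ell_k}\xi_z\psi_z(t),\qquad f_\xi(x,t)=\theta\Big(H(\sigma(t))+\sum_{k=1}^xd_k(t)\Big). \tag{11}$$

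We first check that $f_\xi\in\mathcal S$. The $\psi_z$ have disjoint supports, so $|\partial_if_\xi|\le\theta(K+n)=1$, which gives (2). Each $d_k$ is nonincreasing in $t$, so $f_\xi$ has antitone differences in $(x,t_i)$. Inside a cell of $Z$,

$$\partial_i\partial_jf_\xi\le\theta(-1/\delta+1/\delta)=0,$$

and elsewhere only the concave term contributes. Thus $\partial_if_\xi$, which is Lipschitz, is nonincreasing in every $t_j$. Since $X\times T$ is a product of chains, $f_\xi$ is submodular.

Let $t$ be in the core of a cell $z$ of level $\ell_k$. Then $\xi_zd_k(t)\ge\kappa\delta/2$, while $d_j(t)<0$ for $j<k$ and $d_j(t)>0$ for $j>k$. If $\xi_z=1$, every $x\ge k$ costs at least $\theta\kappa\delta/2$ more than $k-1$. If $\xi_z=-1$, every $x\le k-1$ costs at least $\theta\kappa\delta/2$ more than $k$. So conditions (i) and (ii) of Lemma 5.1 hold with $\Delta=\theta\kappa\delta/2$.

For (a), take $K=1$. Some level has at least $N^{n-1}/n$ cells. With the least $N$ for which $N^{n-1}\ge2nM$, the lemma gives $E\|\rho\|_p\ge c\delta^{1+1/p}$.

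For (b), take $K=N$, so that $\Delta\ge c\delta^2$. Some $N$ consecutive levels contain at least $N^n/n$ cells. With the least $N$ for which $N^n\ge2nM$, the lemma gives $E\|\rho\|_p\ge c\delta^2$.

For (c), take $K=1$ and the least $N$ with $N^n\ge4M$. The levels that have at least $N^{n-1}/(2n)$ cells contain at least half of all cells. The distribution of the instances does not depend on $f$. Hence, on one of these levels, the expected number of instances is at most half the number of cells. The lemma applied to that level gives $E\|\rho\|_p\ge c\delta^{1+1/p}$.

Theorems 2.1, 4.1, 4.2, 5.1 and 5.2 establish Table I. For $n=2$, part (b) requires order $\varepsilon^{-1}$ instances, and the logarithmic gap to Theorem 4.3 remains open.

Placing independent choices on one level of a cube goes back at least to Knuth's count of matroids [14]. Gao and Wellner [12] use it to show that the metric entropy of monotone functions changes its exponent at $p=n/(n-1)$. In (11) the choices are moreover hidden under a concave function of a valuation, and the exponent changes at $p=n/(n-2)$.

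## 6. COMPARISON WITH CONVEX PROBLEMS

The last section of [18] lists analogies between submodularity and convexity, and observes that submodular functions lack the differentiability of convex ones. The reason given is that every function of one variable is submodular. Up to second order and almost everywhere, the next result shows that this is the only obstruction. It assumes neither continuity nor measurability.

**THEOREM 6.1.** *Let $g$ be any real-valued submodular function on $T$. For almost every $t$ there are numbers $\beta_{ij}\ge0$ such that, as $h\to0$ in $\mathbb R^n$,*

$$g(t+h)=g(t)+\sum_i\big(g(t+h_ie^i)-g(t)\big)-\sum_{i<j}\beta_{ij}h_ih_j+o(\|h\|^2). \tag{12}$$

*Proof.* Subtracting a valuation does not affect (12). Let $\mathbf 1=(1,\dots,1)$ and subtract $\sum_ig(t_i,\mathbf 1_{-i})$. By antitone differences the result is isotone. We may therefore assume that $g$ is bounded and Lebesgue measurable [7].

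For $i\ne j$, the distribution $\mu_{ij}=-\partial_i\partial_jg$ is a limit of nonnegative difference quotients. It is thus a locally finite measure on the interior of $T$. By the differentiation theorem for measures [10], for almost every $t$ there are $\beta_{ij}=\beta_{ji}\ge0$ such that the total variation of $\mu_{ij}-\beta_{ij}\,dy$ on $t+[-r,r]^n$ is $o(r^n)$. Fix such a $t$, and put

$$g_r(y)=r^{-2}g(t+ry),\qquad G(y)=-\sum_{i<j}\beta_{ij}y_iy_j .$$

Let $\chi$ be a smooth probability density supported in $[-\zeta,\zeta]^n$, with $\zeta<1/2$. By the choice of $t$, $\partial_i\partial_j(g_r*\chi)\to-\beta_{ij}$ uniformly on $[-3,3]^n$ as $r\to0$.

For $y\in[-1,1]^n$ let $B=[-2\cdot\mathbf 1,\,y]$. Let $B^-$ and $B^+$ be obtained by moving every face of $B$ inward and outward by $\zeta$. Showing the function in the notation, Lemma 3.1 gives

$$D_i(B^-;g_r*\chi)\le D_i(B;g_r)\le D_i(B^+;g_r*\chi).$$

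Apply (6) to the outer terms. Letting $r\to0$ and then $\zeta\to0$ shows that $F_r=g_r-G$ satisfies $D_i(B;F_r)\to0$, uniformly in $y$.

By (5), $D_i(B;F_r)$ equals $-F_r(y)$ plus a function of $y_i$ plus a function of $y_{-i}$. With $y^i=(y_1,\dots,y_i,0,\dots,0)$, those two functions cancel from the expression

$$F_r(y^i)-F_r(y^{i-1})-F_r(y_ie^i)+F_r(0).$$

This expression therefore tends to zero uniformly on $[-1,1]^n$. Sum over $i$, note that $G$ vanishes on the coordinate axes, and take $r=\|h\|$ and $y=h/r$. The result is (12).

Theorem 6.1 corresponds to Alexandrov's theorem on the second differentiability of convex functions, and its first step follows the proof of that theorem in [10]. Chabrillac and Crouzeix [7] prove first-order differentiability almost everywhere for isotone functions. Marinacci and Montrucchio [15] obtain first-order regularity for supermodular functions that are also convex in each variable.

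The valuation in (12) must be allowed to depend on $t$. Let

$$W(v)=v+\sum_{k\ge1}8^{-k}\sin(4^kv),\qquad g(t)=-W(t_1)\,t_2 .$$

Since $W'\ge0$, the function $g$ is submodular and continuously differentiable. A classical argument shows that $W$ has a second-order Taylor expansion at no point. Take a Schwartz function $\chi$ whose Fourier transform $\int\chi(y)e^{-i\lambda y}dy$ is supported in $(\frac12,2)$ and equals $1$ at $\lambda=1$. Then $\int W(v+4^{-k}y)\chi(y)\,dy$ has modulus $8^{-k}/2$, whereas an expansion at $v$ would make it $O(16^{-k})$.

Now subtract any one valuation from $g$. If the result had second-order expansions at two points with the same $t_1$ and different $t_2$, their difference in direction $e^1$ would give one for $W$. So for each $t_1$, such an expansion exists for at most one value of $t_2$.

For problem (1), the theorem says that responses to single parameters can be superposed with only a second-order loss.

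**COROLLARY 6.1.** *Let $f$ be submodular on $X\times T$ with the minima in (1) attained; condition (2) is not required. For almost every $t$, if $h\ge0$ and $x^i$ is optimal at $t+h_ie^i$ for each $i$, then*

$$f(x^1\vee\dots\vee x^n,\ t+h)-g(t+h)\le\sum_{i<j}\beta_{ij}h_ih_j+o(\|h\|^2).$$

*Proof.* Join the points $(x^i,t+h_ie^i)$ one at a time. Each meet has parameter $t$, and so has value at least $g(t)$. Submodularity gives

$$f(x^1\vee\dots\vee x^n,t+h)\le\sum_ig(t+h_ie^i)-(n-1)g(t).$$

Now apply (12).

Antitone differences do not suffice for this. For $f(x,t)=|x-\sigma(t)/n|$, the loss of the join is $(\sigma(h)-\max_ih_i)/n$ at every interior $t$.

The analogy with convexity fails when uniform accuracy is required. Bronshtein and Ivanov [6] showed that a convex body of bounded diameter in $\mathbb R^{n+1}$ lies within $\varepsilon$ of the convex hull of $O(\varepsilon^{-n/2})$ of its points; see also Dudley [9]. Suppose that $X$ is convex and that $f$ is jointly convex, obeys (2), and attains its minima. Applying their result to a truncated epigraph of $g$ gives a table of $O(\varepsilon^{-n/2})$ solved instances. For every $t$, a convex combination of the tabulated solutions is $O(\varepsilon)$-optimal.

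For $n\ge3$ no comparably short table exists in the submodular case. In (11) with $K=1$, a policy whose loss is everywhere below $\theta\kappa\delta/2$ determines every sign $\xi_z$. Describing an $\varepsilon$-optimal yes-or-no policy can therefore take order $\varepsilon^{-(n-1)}$ bits, however the policy is computed.

The difference can be seen in the Hessian of $H(\sigma(t))$, which is a negative multiple of the matrix of ones. That matrix is on the boundary of the cone of positive semidefinite matrices, but in the interior of the cone of matrices with nonnegative off-diagonal entries. A concave ridge thus leaves room for arbitrary small perturbations within the submodular functions, though not within the concave ones.

## REFERENCES

1. A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric Applications of a Matrix-Searching Algorithm," *Algorithmica* **2**, 195–208 (1987).
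2. A. Aggarwal and J. Park, "Notes on Searching in Multidimensional Monotone Arrays," *Proc. 29th IEEE Symposium on Foundations of Computer Science*, 497–512 (1988).
3. M. Allman, V. Lo, and S. T. McCormick, "Complexity of Source-Sink Monotone 2-Parameter Min Cut," *Operations Res. Letters* **50**, 84–90 (2022).
4. A. Bemporad and C. Filippi, "An Algorithm for Approximate Multiparametric Convex Programming," *Comput. Optim. Appl.* **35**, 87–108 (2006).
5. M. Birman and M. Solomjak, "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$," *Math. USSR-Sbornik* **2**, 295–317 (1967).
6. E. Bronshtein and L. Ivanov, "The Approximation of Convex Sets by Polyhedra," *Siberian Math. J.* **16**, 852–853 (1975).
7. Y. Chabrillac and J.-P. Crouzeix, "Continuity and Differentiability Properties of Monotone Real Functions of Several Real Variables," *Math. Programming Study* **30**, 1–16 (1987).
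8. A. Cohen, R. DeVore, P. Petrushev, and H. Xu, "Nonlinear Approximation and the Space $BV(\mathbb R^2)$," *Amer. J. Math.* **121**, 587–628 (1999).
9. R. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *J. Approx. Theory* **10**, 227–236 (1974).
10. L. Evans and R. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.
11. G. Gallo, M. Grigoriadis, and R. Tarjan, "A Fast Parametric Maximum Flow Algorithm and Applications," *SIAM J. Comput.* **18**, 30–55 (1989).
12. F. Gao and J. Wellner, "Entropy Estimate for High-Dimensional Monotonic Functions," *J. Multivariate Anal.* **98**, 1751–1764 (2007).
13. G. Gordon and S. Qiu, "A Divide and Conquer Algorithm for Exploiting Policy Function Monotonicity," *Quantitative Economics* **9**, 521–540 (2018).
14. D. Knuth, "The Asymptotic Number of Geometries," *J. Combinatorial Theory, Ser. A* **16**, 398–400 (1974).
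15. M. Marinacci and L. Montrucchio, "Ultramodular Functions," *Math. Operations Res.* **30**, 311–332 (2005).
16. A. Papageorgiou, "Integration of Monotone Functions of Several Variables," *J. Complexity* **9**, 252–268 (1993).
17. S. Smolyak, "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions," *Soviet Math. Doklady* **4**, 240–243 (1963).
18. D. Topkis, "Minimizing a Submodular Function on a Lattice," *Operations Res.* **26**, 305–321 (1978).
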